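\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\operatorname*{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Sweep}{\texttt{Sweep}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\ii}{\mathbf{i}}

\title{Tight Concentration Bounds for High Sensitivity Polynomials\\ Through Bounded Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim and Stemmer proved tail bounds for high-sensitivity functions by a reduction to adaptive data analysis: if a deviation were too likely, some algorithm could overfit to it. The resulting bounds can be far from the truth, even for polynomials of degree three.

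We give a reduction of this kind that is tight for polynomials. Let $f$ be a sum of terms, each reading at most one entry from each of $d$ blocks of independent entries. Up to a constant depending only on $d$, the exponent of $\Pr[f\ge u]$ equals the information budget with which $d$ successive runs of a product-form exponential mechanism reach the value $u$. Nothing is assumed about sensitivity, signs, sparsity or complexity. With $d-1$ rounds the required budget can be exponentially larger.

This yields two-sided tail bounds for every nonnegative polynomial in the setting of the Kim--Vu inequality. We also obtain deterministic formulas in two cases: nonnegative quadratic forms in arbitrarily sparse Bernoulli variables, and chaoses of every order in symmetric variables with log-concave tails. The second formula was proved by Adamczak and Lata{\l}a for order at most three.
\end{abstract}

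\section{Introduction}

An algorithm that learns little about its sample cannot overfit to it~\cite{DFHPRR,BNSSSU}. Steinke and Ullman~\cite{SU} used this principle to reprove classical concentration inequalities. Nissim and Stemmer~\cite{NS} carried the idea over to functions whose worst-case sensitivity is large.

\begin{theorem}[\cite{NS}, informal]
Let $S$ consist of $n$ i.i.d.\ entries, and let $D_i$ be the absolute change in $f(S)$ when entry $i$ is resampled. If $\E[D_i\cdot\one\{D_i>\lambda\}]\le\Delta$ for all $i$, and $n$ is large enough, then
$$\Pr\big[|f(S)-\E f|\ge18\varepsilon\lambda n\big]<\frac{14\Delta}{\varepsilon\lambda}.$$
\end{theorem}

Their proof turns a rare event into a typical one. If large deviations were too likely, then the exponential mechanism~\cite{MT}, run on many independent samples, would usually find one, and its privacy guarantee forbids this. The method is flexible but lossy. For the number of triangles in $G(N,N^{-3/4})$, the bound derived in~\cite{NS} has exponent $N^{1/13}$, whereas the exponent for exceeding the mean by a constant factor is of order $N^{1/2}\log N$~\cite{Cha,DK}.

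We ask whether a reduction to algorithms can be tight. We want a class of algorithms that is simple enough to analyze, yet strong enough to reach every deviation that is not too rare. We exhibit such a class for all polynomials of bounded degree, and more generally for sums of terms that read boundedly many entries.

\subsection{Polynomial Concentration, Mean Field, and Chaoses}

The inequality of Kim and Vu~\cite{KV} bounds the tail of a nonnegative polynomial in terms of its expected partial derivatives. It has many refinements, for example~\cite{SS,DW}. These are upper bounds, and they need not be tight for a given polynomial. For subgraph counts, Janson, Oleszkiewicz and Ruci\'nski~\cite{JOR} determined the exponent within a factor $O(\log(1/p))$.

The \emph{mean-field} heuristic predicts that the exponent is the least relative entropy of a product distribution under which the deviation is typical. This is known under assumptions of low complexity~\cite{CD,Eldan} or entropic stability~\cite{HMS}, but it is false in general. For counts of irregular graphs, Cohen Antonir et al.~\cite{CHMS} recently found a regime in which an entropy term must be added.

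Two-sided bounds that hold for all coefficients are known for sums of arbitrary independent variables~\cite{Lat97}. In higher degree they are known for special distributions. For Gaussian chaoses, Arcones and Gin\'e~\cite{AG} gave a formula in terms of expected suprema, and Lata{\l}a~\cite{Lat06} gave a deterministic one. Adamczak and Lata{\l}a~\cite{AL} extended the latter to exponential variables in every order, and to variables with log-concave tails in order at most three. None of these higher-degree results is uniform over sparse Bernoulli variables.

\subsection{Our Results}

\paragraph{Notation.} The sample $S=(S_1,\dots,S_n)$ has a product distribution $\mu=\mu_1\times\dots\times\mu_n$. Outside Section~\ref{sec:chaos}, each $\mu_i$ has full support on a finite domain. No constant depends on $n$, on the domains, or on $\mu$. A function $f$ is \emph{$d$-partite} if the entries are divided into $d$ blocks and $f$ is a sum of real functions, each reading at most one entry from each block. Examples are multilinear forms, decoupled U-statistics, and the number of triangles in a tripartite random graph.

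\begin{definition}
An \emph{$r$-round adversary} generates a sample in $r$ rounds. In each round, having seen the entries drawn so far, it picks a set $I$ of undrawn entries and a \emph{product} distribution $q$ from which they are drawn. It pays the relative entropy $\KL(q\|\mu_I)$. All entries must be drawn by the end. The adversary has \emph{budget} $T$ if its total payment never exceeds $T$.
\end{definition}

Mean field is the case $r=1$. With $r=n$ an adversary can generate any distribution, which is the discrete form of the control representation of large deviations~\cite{BD}. Our main result is that $d$ rounds suffice, with one explicit strategy. Algorithm $\Sweep_t(z)$, defined in Section~\ref{sec:main}, starts from a database $z$ and redraws each block once, using a capped exponential mechanism with quality function $f$.

\begin{theorem}[main]\label{thm:main}
There is a constant $C_d=d^{O(d)}$ with the following property. Let $f$ be $d$-partite and let $t\ge1$. For every $z$, $\Sweep_t(z)$ is a $d$-round adversary with budget $C_dt$. If $\Pr[f(S)\ge u]\ge e^{-t}$, then $\Pr[f(\Sweep_t(z))\ge u]\ge 3/4$ for some $z$. Moreover, the number
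$$V_t=\max_z\ \mathrm{median}\ f(\Sweep_t(z))$$
satisfies
$$\Pr[f(S)>V_t]<e^{-t}\qquad\text{and}\qquad\Pr[f(S)\ge V_t]\ge e^{-C_dt}.$$
\end{theorem}

Thus the whole tail of $f$ is determined by the typical outcome of $d$ steps, each of which involves only a sum of independent variables. The threshold $V_t$ is the same in both inequalities. Lower tails follow by considering $-f$, and homogeneous multilinear polynomials reduce to the partite case by decoupling~\cite{dlPM}, up to constants in the two-sided tail. In Section~\ref{sec:negative} we show that $d$ rounds are necessary.

For nonnegative terms no partition into blocks is needed. Let $\cost_r(u)$ be the infimum of the budgets of $r$-round adversaries that achieve $f\ge u$ with probability at least $1/2$.

\begin{theorem}\label{thm:positive}
Let $f$ be a sum of nonnegative functions, each reading at most $d$ entries. Suppose that $\Pr[f(S)\ge u]=e^{-t}$, where $u>0$. Then $t\le2\,\cost_r(u)+2$ for every $r$. Conversely,
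$$\cost_d\big(e^{-d}u/2\big)\le C_d(t+d+1),\qquad \cost_r\big((1-d^2/r)u\big)\le C_r(t+1)\quad\text{for }r>d^2.$$
\end{theorem}

In Section~\ref{sec:apps} we replace the adversary by a deterministic formula in two cases.

\begin{theorem}[informal; see Theorems~\ref{thm:bethe} and~\ref{thm:chaos}]
(i) The upper tail of a nonnegative bilinear form in Bernoulli$(p)$ variables, at probabilities below $p$, is given by an optimization over pairwise marginals. The constants do not depend on $p$. (ii) The two-sided moment formula of~\cite{AL} for symmetric variables with log-concave tails holds in every order $d$.
\end{theorem}

The case $d\ge4$ of (ii) was left open in~\cite{AL}, and we know of no earlier proof, even for random signs. Our results determine exponents only up to constant factors. For sparse variables and $d\ge3$ we have no formula more explicit than $V_t$.

\section{Preliminaries}

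\subsection{Relative Entropy}

Logarithms are natural, and $\log^+=\max(\log,0)$. The median of $Z$ is the largest $u$ with $\Pr[Z\ge u]\ge1/2$. We use the chain rule, the data processing inequality, and the following standard properties.

\begin{fact}\label{fact}
For distributions $\nu$ and $\mu$:
\begin{enumerate}
\item[(i)] If $\mu$ is a product, then $\sum_i\KL(\nu_i\|\mu_i)\le\KL(\nu\|\mu)$.
\item[(ii)] $\nu(E)\log(1/\mu(E))\le\KL(\nu\|\mu)+\log2$ for every event $E$.
\item[(iii)] $\E_\nu g\le\KL(\nu\|\mu)+\log\E_\mu e^g$, with equality when $\nu\propto e^g\mu$.
\item[(iv)] $\E_\nu\log^+(d\nu/d\mu)\le\KL(\nu\|\mu)+1$.
\end{enumerate}
\end{fact}

By the chain rule, the relative entropy of an adversary's output with respect to $\mu$ equals its expected total payment. Fact~\ref{fact}(ii) therefore gives:

\begin{claim}\label{claim:sound}
If an adversary with budget $T$ outputs a sample in $E$ with probability at least $1/2$, then $\mu(E)\ge e^{-2T}/4$.
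\end{claim}

\subsection{The Capped Exponential Mechanism}

For an additive quality function $g(x)=\sum_ig_i(x_i)$, the exponential mechanism with base measure $\mu$ is a product distribution. We cap the likelihood ratio of each entry, so that very rare values cannot use up the budget. Fix $\tau\ge1$ and $K\ge2$. For $\beta\ge0$ let $q_\beta$ be the product distribution whose $i$th factor has density
$$\rho_i=\min\{e^\tau,\ e^{\beta g_i-c_i}\}$$
with respect to $\mu_i$, where $c_i$ is the unique normalizing constant.

Then $q_0=\mu$, and $q_\beta$ is continuous in $\beta$. Let $\theta_i$ be the largest value with $\mu_i(g_i\ge\theta_i)\ge e^{-\tau}$. As $\beta\to\infty$, the density $\rho_i$ tends to $e^\tau$ on $\{g_i>\theta_i\}$, to a constant on $\{g_i=\theta_i\}$, and to $0$ elsewhere. Call the limiting distribution $q_\infty$.

The \emph{$(K,\tau)$-capped mechanism} for $g$ samples from $q_\beta$, where $\beta$ is the least value with $\KL(q_\beta\|\mu)=K\tau$, and $\beta=\infty$ if there is no such value. In either case its relative entropy is at most $K\tau$. Adding constants to the $g_i$ does not change it.

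\section{Concentration Bounds via Bounded Adaptivity}\label{sec:main}

A $d$-partite function is additive in one block when the other blocks are fixed. The proof of Theorem~\ref{thm:main} exploits this in two steps.
\begin{enumerate}
\item For an additive function, the capped mechanism reaches every value whose tail probability is well above $e^{-\tau}$.
\item We take a database from the rare event and redraw its blocks one at a time. The current database carries little information, so the event is never too rare given the other blocks, and Step~1 keeps the database inside it.
\end{enumerate}

\subsection{A Simplified Bound}

The idea is easiest to see for exponential moments, where it amounts to the classical stationarity of the block Gibbs sampler. Let $W(f)$ be the supremum, over $d$-round adversaries, of the expected value of $f$ minus the expected payment.

\begin{lemma}[Simplified Bound]
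Every $d$-partite $f$ satisfies $W(f)\le\log\E e^{f(S)}\le W(d\cdot f)/d$.
\end{lemma}

\begin{proof}
The first inequality is Fact~\ref{fact}(iii). For the second, draw $z$ from $\nu\propto e^f\mu$, and redraw the blocks in turn from their conditional distributions under $\nu$. Each of these is a product distribution. The database has distribution $\nu$ after every step, so by the chain rule each step has expected payment at most $\KL(\nu\|\mu)$. For fixed $z$ the process is a $d$-round adversary. Hence $W(d\cdot f)\ge d\,\E_\nu f-d\,\KL(\nu\|\mu)=d\log\E e^f$.
\end{proof}

This does not determine tails, because the exponential moments of a high-sensitivity function may be dominated by its most extreme values. The cap and the fixed budgets address that problem.

\subsection{Single Block Bound}

\begin{lemma}\label{lem:block}
Let $g$ be additive, and let $q$ be its $(K,\tau)$-capped mechanism. If $\mu(g\ge u)>4Ke^{-\tau}$, then $q(g\ge u)\ge1-12/K$.
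\end{lemma}

\begin{proof}
Let $\phi(\rho)=\rho\log\rho-\rho+1\ge0$, so that $\sum_i\E_{\mu_i}\phi(\rho_i)=\KL(q\|\mu)\le K\tau$. The elementary inequality $s-1+e^{-s}\ge s^2/(2+\max(s,0))$ gives
\begin{equation}\label{eq:phi}
\rho\log^2\rho\le3\tau\,\phi(\rho)\qquad\text{for }0\le\rho\le e^\tau.
\end{equation}
In particular $\phi(e^\tau)\ge\tau e^\tau/3$. So the event $F$ that $\rho_i(x_i)=e^\tau$ for some $i$ has $\mu(F)\le3Ke^{-\tau}$.

Suppose $\beta=\infty$. Then $\mu(g>\sum_i\theta_i)\le\mu(F)$, so the hypothesis forces $u\le\sum_i\theta_i$. Under $q$ we have $g\ge\sum_i\theta_i$ with probability one.

Suppose $\beta<\infty$, and let $\ell(x)=\sum_i\log\rho_i(x_i)$. Under $q$ this is a sum of independent variables. Its mean is $K\tau$, and by~\eqref{eq:phi} its variance is at most $3K\tau^2$. Chebyshev's inequality gives $q(\ell\ge K\tau/2)\ge1-12/K$. Since $\E_\mu e^\ell=1$, we also have $\mu(\ell\ge K\tau/2)\le e^{-K\tau/2}$.

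Now $\ell\le\beta g-\sum_ic_i$, with equality outside $F$. Thus $u_0=(K\tau/2+\sum_ic_i)/\beta$ satisfies
$$q(g\ge u_0)\ge1-12/K,\qquad\mu(g\ge u_0)\le e^{-K\tau/2}+3Ke^{-\tau}\le4Ke^{-\tau}.$$
The second inequality shows that $u<u_0$, and the first completes the proof.
\end{proof}

\subsection{Multi Block Bound}

Set $K=96d$ and $\tau_r=K^{2r}t$ for $0\le r\le d$.

\begin{center}\fbox{\parbox{.95\columnwidth}{
{\bf Algorithm $\Sweep_t$}\\
{\bf Input:} a database $Z^0=z$.\\
For $r=1,\dots,d$: view $f$ as an additive function of block $r$, with the other blocks fixed as in $Z^{r-1}$. Obtain $Z^r$ by redrawing block $r$ from the $(K,\tau_r)$-capped mechanism for this function.\\
{\bf Output:} $Z^d$.
}}\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For fixed $z$ the algorithm is a $d$-round adversary with budget $K\sum_{r\ge1}\tau_r\le2K^{2d+1}t$. We take $C_d=5K^{2d+1}$.

Let $A=\{f\ge u\}$, and assume that $\mu(A)\ge e^{-t}$. Run the algorithm on a random input $Z^0\sim\mu(\cdot\mid A)$, and let $\kappa_r$ be the relative entropy of the distribution of $Z^r$ with respect to $\mu$. Then $\kappa_0\le t$. Outside block $r$, the databases $Z^r$ and $Z^{r-1}$ agree. Data processing and the chain rule therefore give $\kappa_r\le\kappa_{r-1}+K\tau_r$, and so $\kappa_r\le2K\tau_r$ for all $r$.

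Write $z_{-r}$ for the blocks of $z$ other than block $r$, and let
$$B_r=\{z\in A:\ \mu(A\mid z_{-r})\le4Ke^{-\tau_r}\}.$$
Conditioning on $z_{-r}$ shows that $\mu(B_r)\le4Ke^{-\tau_r}\le e^{-\tau_r/2}$. By Fact~\ref{fact}(ii),
$$\Pr[Z^{r-1}\in B_r]\le\frac{2K\tau_{r-1}+1}{\tau_r/2}\le\frac6K.$$
If $Z^{r-1}\in A\setminus B_r$, then Lemma~\ref{lem:block} gives $Z^r\in A$ except with probability $12/K$. Hence $\Pr[Z^d\notin A]\le18d/K<1/4$, and the same bound holds for some fixed value $z$ of $Z^0$.

Suppose $\Pr[f(S)>V_t]\ge e^{-t}$. Apply the above with $u$ equal to the least value of $f$ exceeding $V_t$. This gives a $z$ whose median is at least $u$, a contradiction. Finally, Claim~\ref{claim:sound}, applied to the $z$ that attains $V_t$, gives $\Pr[f(S)\ge V_t]\ge e^{-C_dt}$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Example: All Nonnegative Polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
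The first inequality is Claim~\ref{claim:sound}. For the others, assign the entries to $r$ blocks by a uniformly random coloring $\chi$. Let $f_\chi$ be the sum of those terms whose entries receive distinct colors. Then $f_\chi$ is $r$-partite and $0\le f_\chi\le f$. Fix $x$ with $f(x)\ge u$.

If $r=d$, each term is kept with probability at least $d!/d^d\ge e^{-d}$. So $f_\chi(x)\ge e^{-d}u/2$ with probability at least $e^{-d}/2$ over $\chi$.

If $r>d^2$, each term is lost with probability at most $d^2/(2r)$. By Markov's inequality, $f_\chi(x)\ge(1-d^2/r)u$ with probability at least $1/2$ over $\chi$.

Averaging over $x$, we find a fixed $\chi$ for which $f_\chi(S)$ reaches the stated threshold with probability at least $e^{-t-d-1}$ in the first case, and $e^{-t-1}$ in the second. Apply Theorem~\ref{thm:main} to $f_\chi$.
\end{proof}

\subsection{Example: Sparse Quadratic Forms}

Let $f=\sum_{i,j}a_{ij}X_iY_j$, where $a_{ij}\ge0$ and all variables are independent Bernoulli$(p)$ with $p\le1/2$. This is the weight of a random induced subgraph of an arbitrary weighted bipartite graph. For a vector $x$ of probabilities, let $P_x$ be the product distribution with these means, and write $D(x\|x')=\KL(P_x\|P_{x'})$. We also write $p$ for a constant vector.

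Let $B_t$ be the maximum of $\sum_{i,j}a_{ij}\,y_j\,x^j_i$ over numbers $y_j\in[p,1]$ and vectors $x,x^j$ with entries in $[0,1]$. With $u_j=D(x^j\|x)$, the constraints are:
\begin{enumerate}
\item[(a)] $D(x\|p)\le t$, and $D(x^j\|p)\le t$ for all $j$;
\item[(b)] $D(y\|p)+\sum_jy_ju_j\le t$;
\item[(c)] $u_j\le\log(1/y_j)$ and $y_jx_i^j\le x_i$ for all $i,j$.
\end{enumerate}
One should think of $x^j$ as the mean of $X$ given $Y_j=1$. The mean-field prediction is the special case $x^j=x$.

\begin{theorem}\label{thm:bethe}
There are absolute constants $c,C>0$ such that, for all $t\ge\max\{1,\log(1/p)\}$,
$$\Pr[f>2B_{Ct}]<e^{-t}\qquad\text{and}\qquad\Pr[f\ge cB_t]\ge e^{-Ct}.$$
\end{theorem}

\begin{proof}[Proof of the upper bound]
Suppose $\Pr[f\ge u]\ge e^{-t}$ with $u>0$. We show that $u\le2B_{Ct}$. Theorem~\ref{thm:main} gives an adversary with budget $T=O(t)$ that draws $X\sim P_x$, then draws $Y\sim P_{q(X)}$, and reaches $u$ with probability at least $3/4$.

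Raising each $q_j$ to at least $p$ only helps. Let $\ell=\log(dP_x/dP_p)$, and reset $q(X)$ to $p$ whenever $\ell(X)>4(T+1)$. By Fact~\ref{fact}(iv) this happens with probability at most $1/4$. So the modified adversary has $\E f\ge u/2$.

Let $y_j=\E q_j(X)$. Let $\nu_j=q_jP_x/y_j$ be the distribution of $X$ given $Y_j=1$, and let $x^j$ be its mean. The objective at this point equals $\E f$. We have $u_j\le\KL(\nu_j\|P_x)\le\log(1/y_j)$ and $y_jx_i^j=\E[X_iY_j]\le x_i$, which is (c). The identity
$$\E D(q_j(X)\|p)=D(y_j\|p)+I(X;Y_j)\ge D(y_j\|p)+y_j\KL(\nu_j\|P_x)$$
gives (b) with $T$ in place of $t$.

Finally, $q_j=p\le y_j$ wherever $\ell>4(T+1)$, so $\E_{\nu_j}\ell\le5(T+1)$ by Fact~\ref{fact}(iv). Hence
$$D(x^j\|p)\le\KL(\nu_j\|P_p)=\KL(\nu_j\|P_x)+\E_{\nu_j}\ell\le\log(1/p)+5(T+1)=O(t),$$
which is (a) with $O(t)$ in place of $t$.
\end{proof}

The lower bound is proved in Appendix~\ref{app}.

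\subsection{Example: Chaoses of Every Order}\label{sec:chaos}

Let $f(X)=\sum_\ii a_\ii X^1_{i_1}\cdots X^d_{i_d}$ be a finite sum, where the $X^r_i$ are independent and symmetric. Assume that each function $N^r_i(v)=-\log\Pr[|X^r_i|\ge v]$ is convex, and normalize so that $\inf\{v:N^r_i(v)\ge1\}=1$. Let $\hat N(v)=v^2$ for $v\le1$ and $\hat N(v)=N(v)$ for $v>1$.

A \emph{marked partition} $\J$ of $[d]$ is a partition with a chosen element $s(B)$ in each part $B$. For an array $x^B$ indexed by $(i_r)_{r\in B}$, let $x^B[i]$ be its slice with $i_{s(B)}=i$, and let $|\cdot|$ be the Euclidean norm. Define
$$\|a\|_{\J,t}=\sup\Big\{\sum_\ii a_\ii\prod_{B\in\J}x^B_{\ii_B}\ :\ \sum_i\hat N^{s(B)}_i\big(|x^B[i]|\big)\le t\ \text{ for all }B\in\J\Big\}.$$
For random signs the constraint says that $|x^B|^2\le t$ and that all slices have norm at most $1$.

\begin{theorem}\label{thm:chaos}
For every $d$ and every $t\ge2$, the norm $\|f(X)\|_t=(\E|f(X)|^t)^{1/t}$ equals $\sum_\J\|a\|_{\J,t}$ up to factors depending only on $d$.
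\end{theorem}

The lower bound $\|f(X)\|_t\ge c_d\sum_\J\|a\|_{\J,t}$ is proved for all $d$ in~\cite{AL}. We prove the upper bound. Rather than quote Theorem~\ref{thm:main}, we reuse its central observation: given anything that carries little information, a block has small relative entropy. Here we condition on a maximizer released through the Gaussian mechanism. Adding Gaussian noise to the maximizer is also the idea of Aden-Ali's PAC-Bayesian proof of the Gaussian case~\cite{AA}. Comparing a variable with a product of two lighter ones generalizes the treatment of exponential variables in~\cite{AL}. In this subsection $C$ depends only on the order of the chaos and may change between occurrences.

Convexity, left continuity and the normalization give $N(v)\le v$ for $v\le1$ and $N(v)\ge v$ for $v>1$. Thus $\Theta(v)=\max\{v,N(v)\}$ is convex, with $\Theta(0)=0$. For each variable $X$ let $Y$ be symmetric with $\Pr[Y^2\ge v]=e^{-N(v)/2}$. Then $\Pr[N(Y^2)>w]\le e^{-w/2}$, so $\E e^{\Theta(Y^2)/4}\le3$. We claim that every distribution $\nu$ with mean $m$ satisfies
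\begin{equation}\label{eq:mean}
\Theta(m^2)\le C\,\KL(\nu\,\|\,\mathrm{law}(Y)).
\end{equation}
Indeed, $Y$ is subgaussian with an absolute constant, so Fact~\ref{fact}(iii) gives $m^2\le C\,\KL$. This settles the case $m^2\le1$, and shows that $\KL\ge1/C$ otherwise. In the latter case use $\Theta(m^2)\le\E_\nu\Theta(Y^2)\le4\KL+4\log3$.

Define $\|a\|^*_\J$ like $\|a\|_{\J,t}$, but with the constraints $\sum_i\Theta_i^{s(B)}(|x^B[i]|^2)\le t$.

\begin{lemma}\label{lem:light}
A chaos of any order $k$ in independent variables $Y^r_i$ as above satisfies $\|f(Y)\|_t\le C\sum_\J\|a\|_\J^*$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Write $R=\sum_\J\|a\|^*_\J$, and write $Y$ for the last block and $\mu$ for its distribution. Fix a marked partition $\J$ of $[k-1]$, and let
$$A_i(x)=\sum_{\ii:\,i_k=i}a_\ii\prod_{B\in\J}x^B_{\ii_B},\qquad M(Y)=\max_x\sum_iY_iA_i(x),$$
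where $x=(x^B)_{B\in\J}$ ranges over the feasible arrays. By the induction hypothesis, applied conditionally on $Y$, it suffices to prove $\|M\|_t\le CR$. Since $M$ is nonnegative (or symmetric, when $k=1$), we need only bound its upper tail.

Suppose $\mu(M\ge v)=e^{-s}$. Draw $Y\sim\mu(\cdot\mid M\ge v)$, and let $x=x(Y)$ be a measurable maximizer. Release $h=x+g$, where $g=(g^B)$ consists of independent standard Gaussians, with joint distribution $\gamma$. Each $|x^B|^2$ is at most $t$, so the pair $(Y,h)$ has relative entropy at most $s+kt/2$ with respect to $\mu\times\gamma$. Put $m_i(h)=\E[Y_i\mid h]$. The chain rule, Fact~\ref{fact}(i) and~\eqref{eq:mean} give $\sum_i\E\Theta_i^k(m_i(h)^2)\le C(s+t)$.

Let $\alpha_i(x)^2=\E_gm_i(x+g)^2$ and $\Gamma(x)=\sum_i\Theta_i^k(\alpha_i(x)^2)$. By Jensen's inequality, $\E\Gamma(x)\le C(s+t)$. Since $A_i$ is multilinear, and $g$ is centered and independent of $Y$,
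$$v\le\E M=\E\sum_iY_iA_i(h)=\E\sum_im_i(h)A_i(h)\le\E_x\sum_i\alpha_i(x)\big(\E_gA_i(x+g)^2\big)^{1/2}.$$
For $\Q\subseteq\J$, let $A_i^\Q(x)$ be the array obtained from the slice $i_k=i$ of $a$ by contracting only with the arrays $x^B$, $B\notin\Q$. Expanding $A_i(x+g)$ into orthogonal terms gives $\E_gA_i(x+g)^2=\sum_\Q|A^\Q_i(x)|^2$.

Let $\J_\Q$ be the marked partition of $[k]$ obtained by merging the parts in $\Q$ with $\{k\}$ and marking $k$. Let $\lambda=1+\Gamma(x)/t$. The array whose $i$th slice has direction $A_i^\Q(x)$ and norm $\alpha_i(x)/\sqrt\lambda$ is feasible for the merged part, by convexity of $\Theta$. Therefore
$$\sum_i\alpha_i(x)\,|A_i^\Q(x)|\le\sqrt\lambda\,\|a\|^*_{\J_\Q}.$$
Summing over $\Q$ and averaging over $x$, we get $v\le CR\sqrt{1+s/t}$. Equivalently, $\mu(M\ge v)\le\exp(t-tv^2/(CR)^2)$ for $v>0$. Integrating this tail gives $\|M\|_t\le CR$.
\end{proof}

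If the $X$'s are random signs, then so are the $Y$'s, and $\|a\|^*_\J=\|a\|_{\J,t}$. So Lemma~\ref{lem:light} already proves Theorem~\ref{thm:chaos} for signs.

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
If $Y'$ is an independent copy of $Y$, then $\Pr[|YY'|\ge v]\ge\Pr[Y^2\ge v]^2=\Pr[|X|\ge v]$. By the contraction principle, applied block by block, $\|f(X)\|_t\le\|f(YY')\|_t$. The right side is a chaos of order $2d$, with positions $r$ and $r'$ for each $r\in[d]$, and with coefficients $\tilde a_{\ii,\ii'}=a_\ii\one\{\ii=\ii'\}$. By Lemma~\ref{lem:light}, it suffices to bound the value $\Lambda$ of $\tilde a$ on any arrays $(x^B)$ that are feasible for one of the norms $\|\tilde a\|^*_\J$.

Put $\beta_i^{s(B)}=\max\{1,|x^B[i]|\}$, and put $\beta=1$ at unmarked positions. Dividing each slice by its $\beta$ produces arrays that are feasible for random signs. Let $b^r_i=\beta^r_i\beta^{r'}_i$. The lower bound of~\cite{AL} for signs, in order $2d$, gives
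$$\Lambda\le C\,\Big\|\sum_\ii a_\ii\prod_{r\le d}b^r_{i_r}\varepsilon^r_{i_r}\Big\|_t,$$
where we used that a product of two independent signs is a sign.

Let $U_r=\{i:b^r_i>1\}$. Since $b_i^r\le\max\{\beta_i^r,\beta_i^{r'}\}^2$, feasibility implies $\sum_{i\in U_r}N^r_i(b^r_i)\le2t$. Split the last chaos into $2^d$ pieces, according to the set $L$ of positions $r$ with $i_r\in U_r$.

In a given piece, fix the signs at the positions in $L$ so as to maximize the conditional $t$th moment. For $r\in L$ this leaves a deterministic vector with entries $\pm b_i^r\one\{i\in U_r\}$. Half of this vector is feasible for the singleton part $\{r\}$, because $\hat N(b/2)\le N(b)/2$ for $b>1$.

At the positions outside $L$ the weights are $\one\{i\notin U_r\}$, and by contraction we may replace them by $1$. What remains is a chaos of signs, to which we apply Lemma~\ref{lem:light}. Arrays that are feasible for signs are feasible for every $\hat N$. Each piece therefore has norm at most $C\sum_\J\|a\|_{\J,t}$.
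\end{proof}

\section{Fewer Rounds Do Not Suffice}\label{sec:negative}

The number of rounds in Theorems~\ref{thm:main} and~\ref{thm:positive} cannot be reduced below $d$. This holds even if the adversary chooses its blocks adaptively and may lose any factor in the threshold.

\begin{theorem}
For all $d\ge2$ and $t\ge1$ there is a $d$-partite polynomial $f$, with coefficients in $\{0,1\}$ and i.i.d.\ Bernoulli variables, such that:
\begin{enumerate}
\item $\Pr[f(S)\ge1]\ge e^{-d^2t}$.
\item Every $(d-1)$-round adversary that achieves $f>0$ with probability at least $1/2$ has budget at least $e^{t/2}/(2\sqrt d)-2d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=e^{-t}$, and let $N$ be large in terms of $d$ and $t$. Take a random $d$-partite graph with parts of size $N$ and edge probability $\rho$. With high probability it has at least $\frac12\rho^{\binom d2}N^d$ cliques of size $d$, and its adjacency matrix is within $O(\sqrt N)$ of its expectation in operator norm. Fix such a graph. Select each vertex independently with probability $1/N$, and let $f$ count the $d$-cliques among the selected vertices.

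A given clique is exactly the selected set with probability $N^{-d}(1-1/N)^{d(N-1)}\ge(eN)^{-d}$. Summing over cliques proves the first item.

Consider one round of an adversary with budget $T<e^{t/2}/(2\sqrt d)-2d$, in which vertex $i$ is selected with probability $q_i$. We have
$$D(q_i\|1/N)\ge q_i\log(Nq_i)-q_i+1/N\ge q_i-2/N.$$
Hence $\sum_iq_i\le T+2d$, and the vertices with $q_i>N^{-3/4}$ have total probability $O(T/\log N)$. The remaining vertices satisfy $\sum q_i^2\le N^{-3/4}(T+2d)$. So the probability that this round selects two adjacent vertices is at most
$$O(T/\log N)+\rho(T+2d)^2+O(\sqrt N)\,N^{-3/4}(T+2d)\le\frac1{4d}+o(1).$$
If $f>0$ after $d-1$ rounds, then two vertices of some clique were selected in the same round. For large $N$ this has probability less than $1/2$.
\end{proof}

\appendix
\section{Sparse Quadratic Forms -- Missing Details}\label{app}

We prove the lower bound of Theorem~\ref{thm:bethe}. Fix a feasible point $(x,y,(x^j))$ of value $B=B_t>0$. The point with all entries equal to $p$ is feasible, so $f\le\sum a_{ij}\le B/p^2$ always.

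Write $w_j(X)=\sum_ia_{ij}X_i$ and $\ell=\log(dP_x/dP_p)$. Let $D_+(q)=D(\max\{q,p\}\|p)$. This function is convex, vanishes at $0$, and is at most $q\log^+(q/p)$. Fact~\ref{fact}(iv), Markov's inequality and $\log(1/p)\le t$ give the following observation.

\medskip\noindent$(*)$ \emph{If $D(q\|p)=O(t)$, then under $P_q$ conditioned on any one entry being $1$, we have $\log(dP_q/dP_p)\le O(t)$ with probability at least $0.9$.}

\begin{claim}
There are absolute constants $c,C>0$ and functions $q_j(X)\in[0,1]$, vanishing unless $\ell(X)\le Ct$, such that $\E_{P_x}\sum_jq_jw_j\ge cB$ and $\E_{P_x}\sum_jD_+(q_j)\le Ct$.
\end{claim}

\begin{proof}
Ignore pairs with $x^j_i=0$. Let $\kappa_{ij}=x_i^j/x_i$, which is at most $1/y_j$ by (c). Call a pair \emph{light} if $\kappa_{ij}\le32$, \emph{medium} if $32<\kappa_{ij}\le y_j^{-1/2}$, and \emph{heavy} otherwise. One of the three classes contributes at least $B/3$ to the objective. If it is the light class, take $q_j=y_j\one\{\ell\le Ct\}$ and use $(*)$.

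Otherwise, let $I_j$ be the set of $i$ for which $(i,j)$ lies in that class, and fix $j$. If $I_j$ is empty, set $q_j=0$. For $i\in I_j$ we have $D(x_i^j\|x_i)\ge x_i^j(\log\kappa_{ij}-1)$, so
$$\sum_{i\in I_j}x^j_i\log\kappa_{ij}\le2u_j.$$
Let $\Xi$ contain each $i\in I_j$ independently with probability $\xi_i=x^j_i/32$, and note that $\xi_i>x_i$. Let $\tilde X$ be a sample from $P_x$ with the entries in $\Xi$ set to $1$. Its mean $\tilde x$ lies entrywise between $x$ and $x^j$, so $D(\tilde x\|p)\le2t$ by (a).

Let $G_j$ be the density, with respect to $P_x$, of the measure $\Pr[\tilde X\in\cdot\,,\ \Xi\ne\emptyset]$. Then $G_j\le e^{H_j}$, where $H_j(X)=\sum_{i\in I_j}X_i\log\kappa_{ij}$. Since $\tilde x_i\le2\xi_i$ on $I_j$, we have $\E H_j(\tilde X)\le u_j/8$. Define
$$q_j=y_jG_j\cdot\one\{H_j\le\log(1/y_j),\ \ell\le Ct\}\ \le 1.$$

To bound the value, condition on $i\in\Xi$. By (c) and Markov's inequality, with probability at least $3/4$ the terms of $H_j(\tilde X)$ other than the $i$th sum to at most $\frac12\log(1/y_j)$. In the heavy case this means that they all vanish. In both cases it implies $H_j\le\log(1/y_j)$.

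Next, $\ell=\log(dP_{\tilde x}/dP_p)-\log(dP_{\tilde x}/dP_x)$. By $(*)$ the first logarithm is at most $O(t)$ with probability at least $0.9$. The second is at least $-\log10$ with probability at least $0.9$, because its $i$th term is nonnegative and the rest is a log-likelihood ratio. So the indicator in $q_j$ equals $1$ with probability at least $1/2$. Hence $\E_{P_x}[q_jX_i]\ge y_j\xi_i/2$, and summing over the class gives a value of at least $B/192$.

To bound the cost, note that $\Pr[\Xi\neq\emptyset]\le\min\{1,u_j\}$. Therefore
$$\E_{P_x}D_+(q_j)\le y_j\min\{1,u_j\}\log(y_j/p)+y_j\E H_j(\tilde X)\le2D(y_j\|p)+3y_ju_j,$$
where the last step treats the cases $y_j\le e^2p$ and $y_j>e^2p$ separately. Now sum over $j$ and use (b).
\end{proof}

To finish, set $q_j(X)$ to $0$ whenever $D_+(q_j)>\frac{2Ct}{cB}\,q_jw_j$. This loses at most $cB/2$ in expected value. So $G(X)=\sum_jq_jw_j$ now has $\E_{P_x}G\ge cB/2$. Since $G\le B/p^2$, the event $E=\{G\ge cB/4\}$ has $P_x(E)\ge cp^2/4$. On $E$ we have $\ell\le Ct$, so $P_p(E)\ge e^{-O(t)}$.

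Fix $X\in E$. Scale $q(X)$ down until $\sum_jq_jw_j=cB/4$, and let $q'=\max\{q,p\}$. By convexity of $D_+$ we have $D(q'\|p)\le Ct/2$. Let $F$ be the event, over $Y$, that $\log(dP_{q'}/dP_p)\le C't$, for a large enough absolute constant $C'$. By $(*)$,
$$\E_{Y\sim P_{q'}}[f(X,Y)\one_F]\ge cB/5.$$
Using $f\le B/p^2$ once more, the event $F\cap\{f\ge cB/10\}$ has $P_{q'}$-probability at least $cp^2/10$, and hence $P_p$-probability at least $e^{-O(t)}$. This holds for every $X\in E$, so $\Pr[f\ge cB/10]\ge e^{-O(t)}$. \qed

\end{document}
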